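# The Optimal Exponent of Vector Gaussian Hypothesis Testing for Rank-One Alternatives and Parallel Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector has to decide between two nondegenerate zero-mean Gaussian laws, using its own observations and a rate-limited message from a sensor. This paper determines the optimal type-II error exponent at every rate, with a strong converse, whenever the cross-covariance under the alternative has rank at most one. This settles every problem in which one of the two terminals observes a scalar. The result also holds under the condition of Escamilla, Zaidi and Wigger, and for direct sums of such problems, which include parallel sources with arbitrary correlations. The case of two arbitrary covariance matrices remains open.

## I. Introduction

A sensor observes $X^n$, a detector observes $Y^n$, and the pairs $(X_t,Y_t)\in\mathbb R^m\times\mathbb R^q$ are i.i.d. with law

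$$\mathcal H=0:\ P=\mathcal N(0,K),\qquad\qquad \mathcal H=1:\ \bar P=\mathcal N(0,\bar K).$$

Both $K$ and $\bar K$ are positive definite throughout. The sensor sends a message of rate $R$, after which the detector guesses $\mathcal H$. We seek the best exponent $E(R)$ of the type-II error probability when the type-I error probability vanishes.

Ahlswede and Csiszár [1] gave a multi-letter formula for this kind of problem. Lower bounds come from quantization [2], binning [3], and refinements of binning [7]–[9]. Testing against conditional independence was solved in [4], and its vector Gaussian version in [5]. Escamilla, Zaidi and Wigger [6] extended that solution to pairs $(K,\bar K)$ satisfying a matrix equation, their condition C. For scalar Gaussian sources, upper bounds appear in [4] and [10]–[12].

For finite alphabets, Wu and Watanabe [13] recently solved testing against dependence and its product with testing against independence. They also prove an upper bound, which they credit to concurrent work, in which Han's exponent is maximized under the Wyner–Ziv rate constraint.

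This paper removes condition C altogether when $\bar K_{XY}$ has rank at most one, and hence when $\min(m,q)=1$. It also shows that separate coding is optimal for direct sums of such problems and of problems satisfying C. The optimal scheme quantizes in two layers and bins only the second. The converse moves from the channel $\bar P_{Y|X}$ to the channel $P_{Y|X}$ through an intermediate Gaussian channel, which is read off from the optimality conditions of the scheme.

*Notation.* Logarithms are natural, $|\cdot|$ is the determinant, $^+$ is the pseudo-inverse, and $\preceq$ is the semidefinite order. Sequences are matrices with $n$ columns, and channels act column by column. We write $\gamma_S=\mathcal N(0,S)^{\otimes n}$. A Gaussian law has *interaction* $B$ if its log-density is $x^\top By$ plus a function of $x$ plus a function of $y$.

## II. Formal Problem Statement

The sensor sends $\phi_n(X^n)\in\mathcal M_n$, and the detector outputs $\hat{\mathcal H}=\psi_n(\phi_n(X^n),Y^n)$. Let

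$$\alpha_n=\Pr\{\hat{\mathcal H}=1\mid\mathcal H=0\},\qquad \beta_n=\Pr\{\hat{\mathcal H}=0\mid\mathcal H=1\}.$$

**Definition 1.** $E(R)$ is the supremum of $\liminf_n-\frac1n\log\beta_n$ over all schemes with $\alpha_n\to0$ and $\limsup_n\frac1n\log|\mathcal M_n|\le R$.

## III. Optimal Exponent for Decomposable Covariance Matrices

Under $P$, the vector $Y$ is $AX$ plus independent noise of covariance $\Sigma$, where $A=K_{XY}^\top K_X^{-1}$ and $\Sigma=K_{Y|X}$. The interaction of $\bar P$ is

$$B=\bar K_{X|Y}^{-1}\bar K_{XY}\bar K_Y^{-1},$$

which has the same rank as $\bar K_{XY}$.

For $S\succ0$, let $P_S=\mathcal N(0,S)P_{Y|X}$ and $\Omega_S=ASA^\top+\Sigma$. Let $Q_S$ be the Gaussian law with the marginals of $P_S$ and interaction $B$. Under $Q_S$, the vector $Y$ is $A_SX$ plus noise of covariance $\Sigma_S$, where

$$A_S=\Sigma_SB^\top,\qquad A_SSA_S^\top+\Sigma_S=\Omega_S. \tag{1}$$

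This equation is familiar from entropic optimal transport [14]. Its unique positive definite solution is

$$\Sigma_S=2\,\Omega_S^{1/2}\Big[I+\big(I+4\,\Omega_S^{1/2}B^\top SB\,\Omega_S^{1/2}\big)^{1/2}\Big]^{-1}\Omega_S^{1/2}.$$

For $0\prec S\preceq T\preceq K_X$, define

$$\ell(S)=D(P_S\|Q_S),\qquad J(S)=\tfrac12\log\frac{|\Omega_S|}{|\Sigma|}-\ell(S),\qquad r(S,T)=\tfrac12\log\frac{|K_X|}{|S|}-J(T)+J(S).$$

When $B=bc^\top$ has rank one, put $a=A^\top c$, $\sigma_S=c^\top\Sigma_Sc$ and $a_S=A_S^\top c=\sigma_Sb$. By (1), $\sigma_S$ is the positive root of

$$\sigma^2\,b^\top Sb+\sigma=c^\top\Omega_Sc. \tag{2}$$

In this case, define also

$$r_0(S)=\tfrac12\log\frac{|K_X|}{|S|}-\tfrac12\log\frac{c^\top K_Yc}{c^\top\Omega_Sc},\qquad \omega(S)=a^\top(K_X-S)(a_S-a).$$

For $0\prec S\preceq K_X$, call $(S,\rho)$ *admissible* if either

- $\rho=r(S,T)$ for some $S\preceq T\preceq K_X$, or
- $B$ has rank one, $\omega(S)\ge0$, and $\rho=r_0(S)$.

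For $\lambda>0$, set

$$\Lambda(\lambda)=\min\{\ell(S)+\lambda\rho:\ (S,\rho)\text{ admissible}\}. \tag{3}$$

**Definition 2.** The pair $(P,B)$ is *elementary* if one of the following holds:

1. $B$ has rank one;
2. $A=0$;
3. $A_{K_X}=MK_Y^{-1}A$ for a symmetric $M$ with $0\preceq M\preceq K_Y$.

The pair $(K,\bar K)$ is *decomposable* if, after separate invertible linear maps of $X$ and $Y$, we have $P=\prod_iP^{(i)}$ and $B=\operatorname{diag}(B^{(i)})$, with every $(P^{(i)},B^{(i)})$ elementary. A single block is allowed. The diagonal blocks of $\bar K^{-1}$ are unrestricted.

**Theorem 1.** *Let $(K,\bar K)$ be decomposable, and let $\Lambda_i$ be the function (3) of block $i$. For every $R\ge0$,*

$$E(R)=D(P\|\bar P)-\sup_{\lambda>0}\Big\{\sum_i\Lambda_i(\lambda)-\lambda R\Big\}. \tag{4}$$

*The exponent is unchanged if $\alpha_n\to0$ is relaxed to $\limsup_n\alpha_n<1$.*

*Proof:* See Section IV.

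**Remark 1.** The case $B=0$ is of type 3 with $M=0$. Thus (4) holds whenever $\operatorname{rank}\bar K_{XY}\le1$. It also holds for parallel sources, that is, when the scalar pairs $(X_i,Y_i)$ are independent across $i$ under both hypotheses. Their variances and correlations are arbitrary.

**Remark 2.** Condition C of [6] is a special case of type 3. Write $B=B_0C_0^\top$ with factors of full column rank. Then $H=C_0^\top Y$ is equivalent to $\mathbb E_{\bar P}[X|Y]$. Condition C is the matrix form of the requirement that $P_{XH}$ minimize $D(\cdot\|\bar P_{XH})$ among laws with marginals $P_X$ and $P_H$.

By (5) below, the minimizer is the $(X,H)$-marginal of $Q_{K_X}$. Since $X-H-Y$ is a Markov chain under $Q_{K_X}$, condition C gives type 3 with $M=K_YC_0(C_0^\top K_YC_0)^{-1}C_0^\top K_Y$.

## IV. Proof of Theorem 1

### A. Two auxiliary results

If $Q$ and $Q'$ have the same interaction, then $\log(Q/Q')$ is a function of $x$ plus a function of $y$. So whenever $P'$ has the marginals of $Q$,

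$$D(P'\|Q')=D(P'\|Q)+D(Q\|Q'). \tag{5}$$

Define $G_S=A^\top\Omega_S^{-1}A$ and $L_S=(A-A_S)^\top\Sigma_S^{-1}(A-A_S)$.

**Lemma 1.** *We have $2\nabla\ell(S)=L_S$ and $2\nabla J(S)=G_S-L_S$. If $B=bc^\top\neq0$, then*

$$G_S-L_S=\frac{aa^\top}{c^\top\Omega_Sc}-\frac{(a-a_S)(a-a_S)^\top}{\sigma_S}, \tag{6}$$

*and $r_0(S)\le r(S,T)$, with equality for some $T$ if $\omega(S)=0$.*

*Proof:* By direct computation and (5),

$$\ell(S)+\tfrac12\operatorname{tr}L_S(S'-S)=D\big(P_{S'}\,\|\,\mathcal N(0,S')Q_{S,Y|X}\big)\ge\ell(S'). \tag{7}$$

Equality holds at $S'=S$ and $\ell$ is smooth, which gives both gradients.

For rank one, rescale $c$ and choose coordinates for $Y$ so that $\Omega_S=I$ and $c=e_1$. Under $Q_S$, the remaining coordinates of $Y$ are then independent of $(X,Y_1)$. Hence

$$A=\begin{bmatrix}a^\top\\A'\end{bmatrix},\qquad A_S=\begin{bmatrix}a_S^\top\\0\end{bmatrix},\qquad\Sigma_S=\operatorname{diag}(\sigma_S,I), \tag{8}$$

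which gives (6). Integrating (6) gives $J(T)-J(S)\le\frac12\log(c^\top\Omega_Tc/c^\top\Omega_Sc)$, and so $r_0\le r$.

If $(K_X-S)a=0$, then $r_0(S)=r(S,S)$. Otherwise let

$$v=\frac{(K_X-S)a}{\sqrt{a^\top(K_X-S)a}},\qquad T=S+vv^\top\preceq K_X, \tag{9}$$

so that $(K_X-T)a=0$. If $\omega(S)=0$, then $\sigma_Sb^\top v=a^\top v$. By (2), $\sigma$ is then constant on the segment from $S$ to $T$. The last term of (6) contributes nothing along this segment, so $r_0(S)=r(S,T)$. ∎

In particular, $\ell$ is nondecreasing. Every admissible rate is therefore at least $\frac12\log(|K_X|/|S|)-\frac12\log(|K_Y|/|\Omega_S|)$. This bound is nonnegative and diverges as $|S|\to0$, so the minimum in (3) is attained.

For $\Omega\succeq0$ and $\operatorname{range}F\subseteq\operatorname{range}\Omega$, let $g(F,\Omega)=F^\top\Omega^+F$. This is the least $G$ for which

$$\begin{bmatrix}G&F^\top\\F&\Omega\end{bmatrix}\succeq0.$$

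Hence $g$ is positively homogeneous, subadditive and convex in the semidefinite order.

Fix $S\succ0$. *Relative to $S$*, the channel $(F,\Omega)$ outputs $Z=FX$ plus Gaussian noise of covariance $\Omega-FSF^\top$. It exists exactly when its *level* $G=g(F,\Omega)$ satisfies $G\preceq S^{-1}$.

A channel can simulate every channel $(F',\Omega')$ of smaller level. Indeed, $F^\top\Omega^+Z$ is the output of $(G,G)$. Multiplying it by $F'G^+$ and adding noise of covariance $\Omega'-F'G^+F'^\top$ gives the output of $(F',\Omega')$.

Call a law $\mu$ on $\mathbb R^{m\times n}$ *regular* if it is a compactly supported law convolved with a nondegenerate i.i.d. Gaussian. Let $X\sim\mu$ and $\Xi_S=X+S\nabla\log\mu(X)$. For an output $Z$ of level $G$, put $\hat\Xi=\mathbb E[\Xi_S|Z]$ and

$$\Phi_S(G)=\tfrac1n\mathbb E[\hat\Xi\hat\Xi^\top],\qquad d_S(G)=\tfrac1nD\big(\text{output law under }\mu\,\big\|\,\text{output law under }\gamma_S\big).$$

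By the simulation property, both depend only on $G$ and are nondecreasing in $G$. The next lemma is an entropy-dissipation estimate of de Bruijn and Föllmer type; compare [15].

**Lemma 2.** *Let $\mu$ be regular.*

*(a) Let $(F_u,\Omega_u)=(F_0+u\dot F,\Omega_0+u\dot\Omega)$, $u\in[0,1]$, be channels with output laws $p_u$. Suppose that $C=g(\dot F,\dot\Omega)$ is defined. If $\nu$ is the image of $\mu$ under a linear Gaussian channel, then*

$$D(p_1\|\nu*\gamma_{\dot\Omega})\le D(p_0\|\nu)+\frac n2\int_0^1\operatorname{tr}C\,\Phi_S\big(g(F_u,\Omega_u)\big)\,du.$$

*(b) If $0\preceq G\preceq G'\preceq S^{-1}$, then*

$$d_S(G')-d_S(G)=\frac12\int_0^1\operatorname{tr}(G'-G)\,\Phi_S\big(G+u(G'-G)\big)\,du.$$

*Proof:* Let $q_u=\nu*\gamma_{u\dot\Omega}$, and first convolve all laws with $\gamma_{\eta I}$. They become mixtures of nondegenerate Gaussians with means in a compact set. Their scores grow at most linearly, which justifies the differentiations and integrations by parts below.

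The noise covariance has derivative $\dot\Omega-\dot FSF_u^\top-F_uS\dot F^\top$, and $F_u^\top\nabla\log p_u(Z)=\mathbb E[\nabla\log\mu(X)|Z]$. Therefore

$$\partial_up_u=-\operatorname{div}(p_u\dot F\hat\Xi)+\tfrac12\operatorname{div}(\dot\Omega\nabla p_u),\qquad\partial_uq_u=\tfrac12\operatorname{div}(\dot\Omega\nabla q_u).$$

With $f=\log(p_u/q_u)$, it follows that

$$\frac d{du}D(p_u\|q_u)=\mathbb E\langle\dot F\hat\Xi,\nabla f\rangle-\tfrac12\mathbb E\langle\nabla f,\dot\Omega\nabla f\rangle\le\tfrac12\mathbb E\langle\hat\Xi,C\hat\Xi\rangle. \tag{10}$$

Smoothing lowers both the levels and the initial divergence. Integrating (10) and using lower semicontinuity of divergence as $\eta\downarrow0$ proves (a).

For (b), take $F_u=G+u(G'-G)$, $\Omega_u=F_u+\eta I$ and $q_u=\gamma_{\Omega_u}$. The score identity above and Tweedie's formula give $\nabla f=\Omega_u^{-1}F_u\hat\Xi$. For $u>0$ we have $\ker F_u\subseteq\ker\dot F$, so $\dot F\Omega_u^{-1}F_u\to\dot F$ as $\eta\downarrow0$. Also, $\hat\Xi$ converges in $L^2$ by martingale convergence.

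The middle expression in (10) thus converges boundedly to $\frac n2\operatorname{tr}\dot F\,\Phi_S(F_u)$. The endpoint divergences converge by data processing and lower semicontinuity. ∎

### B. Achievability

Let $Q=Q_{K_X}$. Then $\log(Q/\bar P)=f_1(x)+f_2(y)$, with $P$-mean $D(P\|\bar P)-D(P\|Q)$. Using one extra bit, the terminals can reject $\mathcal H=0$ unless the empirical averages of $f_1$ and $f_2$ are close to their $P$-means. An exponent $D(P\|Q)-\ell$ against $Q$ then becomes an exponent $D(P\|\bar P)-\ell$ against $\bar P$.

Both $P$ and $Q$ are products over the blocks. Testing the blocks separately, as in [7], adds their rates and exponents. The achievable region is closed, and it is convex by time-sharing. By convex duality, the lower bound in (4) follows once we show this: in a single block, each admissible $(S,\rho)$ achieves

$$\theta_0=D(P\|Q)-\ell(S)$$

against $Q$ at rate $\rho$. We use a layered form of the schemes in [2], [3].

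Write $X=U_1+U_2+U_3$, with independent Gaussian terms of covariances $K_X-T$, $T-S$ and $S$. Let $U=(U_1,U_2)$. Call sequences *typical* if their empirical second moments are close to those under $P$. The tolerance is $\epsilon$ at the sensor and a large fixed multiple of $\epsilon$ at the detector, where $\epsilon\ll\eta$.

- Draw $e^{n(I(U_1;X)+\eta)}$ codewords from $P_{U_1}^n$. For each of them, draw $e^{n(I(U_2;X|U_1)+\eta)}$ codewords from $P_{U_2}^n$ and group these into bins of size $e^{nR'}$.
- The sensor finds a pair of codewords typical with $X^n$. It sends the first index and the bin of the second. If there is no such pair, it orders rejection.
- The detector accepts if the first codeword and some codeword in the bin are typical with $Y^n$.

The rate is $I(U;X)-R'+2\eta$, where $I(U;X)=\frac12\log(|K_X|/|S|)$. The layer rates exceed $I(U_1;X)$ and $I(U_2;X|U_1)$. By covering for superposition codebooks [16], the sensor therefore succeeds with probability tending to one under $P$. The noise in $Y^n$ is independent of its choice, so $\alpha_n\to0$.

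We use the following change-of-measure bound: if $\sum_t\log(d\tilde\pi/d\pi)\ge n\theta$ on an event, that event has $\pi^n$-probability at most $e^{-n\theta}$. All log-ratios below are quadratic, and terms $O(\epsilon)$ are omitted.

**The rate $r(S,T)$.** Take $R'=\max\{J(T)-J(S),0\}$. A type-II error can occur in two ways.

*The chosen pair is typical with $Y^n$.* Take $\pi=P_U\times Q$. Under $\tilde\pi$, draw $U$ and then draw $(X,Y)$ from $Q_S$ shifted by $(U_1+U_2,\,A(U_1+U_2))$. The log-ratio has no products of $x$ with $y$, so typicality fixes its average at its $P$-mean $I(U;X)+\theta_0$. A union bound over all pairs gives the exponent $\theta_0-2\eta$.

*Another codeword $U_2'$ in the bin is typical with $(U_1^n,Y^n)$.* This requires $R'>0$. Take $\pi=P_U\times P_{U_2}\times Q$. Under $\tilde\pi$, draw $U_1$, then $(X,Y)$ from $Q_T$ shifted by $(U_1,AU_1)$, then $U_2\sim P_{U_2|U_1X}$ and $U_2'\sim P_{U_2|U_1Y}$. Typicality fixes the average log-ratio at

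$$I(U;X)+D(P\|Q)-\ell(T)+I(U_2;Y|U_1)=I(U;X)+\theta_0+R'.$$

A union bound over all triples again gives $\theta_0-2\eta$.

**The rate $r_0(S)$.** By Lemma 1 we may assume $\omega(S)>0$. Use (9), and write $U_2=v\xi$ with $\xi\sim\mathcal N(0,1)$. Let $H=c^\top Y$. Then $a^\top U_1=0$, $\mathbb E_P[\xi H]=a^\top v>0$, and $r_0(S)=I(U;X)-I(\xi;H)$. Take $R'=I(\xi;H)-3\eta$.

In the spirit of [3], [8], add a second test. The detector rejects if some codeword of typical norm in the bin has $\frac1n\sum_t\xi_tH_t$ above $a^\top v$ by more than the detector's tolerance.

Given a typical $H^n$, an independent codeword triggers this test with probability at most $e^{-nI(\xi;H)}$, by comparison with $P_{\xi|H}$. A given pair is typical with $X^n$ with probability at most $e^{-nI(U;X)}$. A union bound over triples shows that $\alpha_n$ still vanishes.

The first type-II event is bounded as before. For the second, let $\tilde\pi$ draw $U$, then $(X,H)$ from the shifted $Q_S$, then $U_2'\sim P_{U_2|H}$, and finally $Y$ from $P_{Y|HU_1U_2}$ evaluated at $U_2'$. Since $X-H-Y$ is Markov under both $Q$ and $Q_S$, the log-ratio at the nominal moments equals $I(U;X)+\theta_0+I(\xi;H)$.

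The only moment in this log-ratio that typicality does not fix is $\frac1n\sum_t\xi_tH_t$. Its coefficient is $(a-a_S)^\top v/\sigma_S$, which is negative because $\omega(S)>0$. The second test bounds this moment from above, so the log-ratio is at least its nominal value. The union bound gives an exponent of at least $\theta_0$.

In both cases, Markov's inequality yields a deterministic codebook. Letting $\epsilon,\eta\to0$ completes the achievability proof.

### C. Converse

Fix $\lambda>0$, matrices $0\prec S\preceq T\preceq K_X$, and a channel $(F,\Omega)$ relative to $T$. This channel plays a role like that of the auxiliary receiver in [12]. Suppose that

$$G_*=g(F,\Omega),\qquad C_1=g(F-A_T,\ \Omega-A_TTA_T^\top),\qquad C_2=g(A-F,\ \Omega_T-\Omega)$$

are defined. By subadditivity,

$$\Gamma:=G_*+C_2-G_T\succeq0,\qquad\Theta:=C_1+C_2-L_T\succeq0.$$

Put

$$\Psi=\begin{cases}\lambda(S^{-1}-G_S-\Gamma-C_1)-(1-\lambda)L_S,&\lambda<1,\\[2pt] \lambda(S^{-1}-G_*)-C_1-C_2,&\lambda\ge1.\end{cases}$$

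Call $(S,T,F,\Omega)$ a *certificate* if $T=S$ when $\lambda\ge1$, and

$$\Psi\succeq0,\qquad\Psi(K_X-S)=0,\qquad(\Gamma+C_1)(T-S)=0,\qquad\Theta(K_X-T)=0. \tag{11}$$

With $i_T(G)=\frac12\log|I+(K_X-T)G|$, its *value* is

$$\mathsf v=\ell(S)+\lambda\,[\,r(S,T)-i_T(G_*)\,].$$

Write $\mu P$ and $\mu Q_S$ for the output laws of $P_{Y|X}^n$ and $Q_{S,Y|X}^n$ with input $\mu$. Define

$$\Delta_S=\tfrac1nD(\mu P\|\mu Q_S)-\ell(S)-\tfrac12\operatorname{tr}L_S(K_X-S),$$

$$R_\mu=\tfrac1nD(\mu\|\gamma_{K_X}),\qquad e_\mu=\big\|\tfrac1n\mathbb E_\mu[XX^\top]-K_X\big\|.$$

**Lemma 3.** *Given a certificate, let $\lambda'=\min\{\lambda,1\}$. Every compactly supported $\mu$ satisfies*

$$(1-\lambda')\Delta_S+\lambda'\Delta_T\le\lambda R_\mu-\mathsf v+O(e_\mu),$$

*with a constant independent of $n$ and $\mu$.*

*Proof:* Replace $X$ by $\sqrt{1-\eta}\,X+\sqrt\eta\,\tilde X$, with $\tilde X\sim\gamma_{K_X}$ independent of $X$. This increases neither $R_\mu$ nor $e_\mu$. By lower semicontinuity, we may therefore assume that $\mu$ is regular. We omit terms $O(e_\mu)$.

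For a channel of level $G$ relative to $S$, let $j(G)\ge0$ be $\frac1n$ times the divergence between its output laws under $\mu$ and $\gamma_{K_X}$. The log-ratio of two Gaussian laws is quadratic, so

$$d_S(G)=j(G)+\tfrac12\operatorname{tr}G(K_X-S)-i_S(G). \tag{12}$$

Let $G'=G_*$ if $\lambda\ge1$, and $G'=G_S+\Gamma$ if $\lambda<1$. In both cases $G'\preceq S^{-1}$. Define

$$\hat\Phi=\int_0^1\Phi_S\big((1-u)S^{-1}+uG'\big)\,du-(K_X-S).$$

By (11), $\operatorname{tr}\Psi\hat\Phi\ge0$. By Lemma 2(b) and (12),

$$\tfrac12\operatorname{tr}(S^{-1}-G')\hat\Phi=R_\mu-\tfrac12\log\frac{|K_X|}{|S|}+i_S(G')-j(G'). \tag{13}$$

To bound $D(\mu P\|\mu Q_T)$, apply Lemma 2(a), relative to $T$, to the two segments

$$(A_T,\,A_TTA_T^\top)\ \longrightarrow\ (F,\Omega)\ \longrightarrow\ (A,\Omega_T), \tag{14}$$

starting with $\nu=p_0$. The noise increments add up to $\Sigma_T$, so the final reference law is $\mu Q_T$.

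*Case $\lambda\ge1$.* Each segment joins level $G_*$ to a level at most $S^{-1}$. Convexity of $g$, monotonicity of $\Phi_S$ and $\Theta(K_X-S)=0$ give

$$\Delta_S+\ell(S)\le\tfrac12\operatorname{tr}(C_1+C_2)\hat\Phi\le\tfrac\lambda2\operatorname{tr}(S^{-1}-G_*)\hat\Phi.$$

The claim follows from (13) and $j\ge0$.

*Case $\lambda<1$.* First use the single segment from $(A_S,A_SSA_S^\top)$ to $(A,\Omega_S)$, relative to $S$. This step is a Gaussian counterpart of the Wyner–Ziv bound in [13]. The levels are at most $(1-u)S^{-1}+uG'$, so

$$\Delta_S+\ell(S)\le\tfrac12\operatorname{tr}L_S\hat\Phi. \tag{15}$$

A channel of level $G$ relative to $S$ has level $\Upsilon(G)=G(I+(T-S)G)^{-1}$ relative to $T$. With $O=(T-S)^{1/2}$,

$$z^\top\Upsilon(G)z=\min_t\big\{(z-Ot)^\top G(z-Ot)+\|t\|^2\big\}.$$

Thus $\Upsilon$ is nondecreasing and concave, and

$$\Upsilon(G+N)=\Upsilon(G)+N\quad\text{if }N\succeq0\text{ and }N(T-S)=0. \tag{16}$$

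In particular, $\Upsilon(S^{-1})=T^{-1}$ and $\Upsilon(G')=G_T+\Gamma=G_*+C_2$.

On the first segment of (14), the level is at most

$$(1-u)T^{-1}+uG_*\preceq\Upsilon\big((1-u)S^{-1}+uG'\big).$$

Also $C_1\Xi_T=C_1\Xi_S$, because $C_1(T-S)=0$. This segment therefore contributes at most $\frac12\operatorname{tr}C_1(\hat\Phi+K_X-T)$ per letter.

On the second segment, the level is at most $G_*+uC_2$. By Lemma 2(b), it contributes at most $d_T(G_*+C_2)-d_T(G_*)$. Use (12) relative to $T$, drop the nonnegative $j$-term of the channel $(F,\Omega)$, and use $\Theta(K_X-T)=0$. We obtain

$$\Delta_T+\ell(T)\le\tfrac12\operatorname{tr}C_1\hat\Phi+j(G')-i_T(\Upsilon(G'))+i_T(G_*). \tag{17}$$

Add (15) and (17) with weights $1-\lambda$ and $\lambda$. Since $(1-\lambda)L_S+\lambda C_1=\lambda(S^{-1}-G')-\Psi$, equation (13) applies and $j(G')$ cancels. Finally,

$$i_S(G')-i_T(\Upsilon(G'))=\tfrac12\log|I+(T-S)G'|=\tfrac12\log\frac{|\Omega_T|}{|\Omega_S|}.$$

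Substituting the definition of $r(S,T)$ proves the claim. ∎

**Lemma 4.** *For every elementary pair and every $\lambda>0$, there is a certificate of value at least $\Lambda(\lambda)$.*

We prove Lemma 4 in Section IV-D. A direct sum of certificates is a certificate, and the values add. A decomposable pair thus has a certificate with $\mathsf v\ge\sum_i\Lambda_i(\lambda)$.

Now take any scheme of rate $R$ with $\alpha_n\le1-4\epsilon_0$ for large $n$, where $\epsilon_0>0$. Let $\mathcal T_X$ and $\mathcal T_Y$ consist of the sequences whose empirical second moments are within $n^{-1/4}$ of $K_X$ and $K_Y$. Let $\mathcal B_k$ be the acceptance region of message $k$ intersected with $\mathcal T_Y$, and let

$$\mathcal A_k=\{x\in\mathcal T_X:\ \phi_n(x)=k,\ P^n_{Y|X}(\mathcal B_k|x)\ge\epsilon_0\}.$$

For large $n$, these sets have total $\gamma_{K_X}$-measure at least $2\epsilon_0$. Those of measure at least $\epsilon_0/|\mathcal M_n|$ therefore have total measure at least $\epsilon_0$.

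Let $\mu_k=\gamma_{K_X}(\cdot\,|\mathcal A_k)$ and $Q=Q_{K_X}$. Among the latter sets, choose $k$ to minimize $\mu_kQ(\mathcal B_k)$, and drop the index. Then $R_\mu\le R+o(1)$ and $e_\mu=o(1)$. Comparing $\bar P^n$ with $Q^n$ on $\mathcal T_X\times\mathcal T_Y$ gives

$$-\tfrac1n\log\beta_n\le D(P\|\bar P)-\ell(K_X)-\tfrac1n\log\mu Q(\mathcal B)+o(1). \tag{18}$$

We bound the last term with the Gaussian Poincaré inequality, as in [17]. Let $f=\log(\mu P/\mu Q)$. Since $\mu$ is supported on a ball of radius $O(\sqrt n)$,

$$|f(y)|=O(n+\|y\|^2),\qquad\|\nabla f(y)\|=O(\sqrt n+\|y\|).$$

Under $P^n_{Y|X}(\cdot|x)$, both $|\mathbb Ef|$ and $\operatorname{Var}f$ are therefore $O(n)$, uniformly in $x\in\mathcal A$.

Let $t=-\log\mu Q(\mathcal B)-\log n$. Then $\mu P(\mathcal B\cap\{f<t\})\le1/n$. Outside a set of $x$ of $\mu$-measure $O(1/n)$, we have $\Pr\{f\ge t\mid x\}\ge\epsilon_0/2$. For these $x$, Chebyshev's inequality gives $\mathbb E[f|x]\ge t-O(\sqrt n)$. Averaging over $x$ gives

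$$-\log\mu Q(\mathcal B)\le D(\mu P\|\mu Q)+O(\sqrt n). \tag{19}$$

The log-ratio of the channels of $Q_S$ and $Q$ is a quadratic in $x$ plus a quadratic in $y$. On $\mathcal T_X$, the first is constant up to $o(n)$. Together with the equality in (7), this gives $\Delta_S=\Delta_{K_X}+o(1)$, and likewise for $\Delta_T$. By (18), (19) and Lemma 3,

$$-\tfrac1n\log\beta_n\le D(P\|\bar P)+\Delta_{K_X}+o(1)\le D(P\|\bar P)+\lambda R-\sum_i\Lambda_i(\lambda)+o(1).$$

This holds for every $\lambda>0$, which proves the strong converse.

### D. Proof of Lemma 4

As in the enhancement method [18], we build the auxiliary channel from first-order optimality conditions. If $S$ locally minimizes a smooth function $f$ over $0\prec S\preceq K_X$, then $-\nabla f(S)\succeq0$ and $\nabla f(S)(K_X-S)=0$.

**Type 2.** Let $S=T$ minimize $\ell(S)+\lambda r(S,S)$, and take $(F,\Omega)=(0,\Omega_S)$. Then $G_*=C_2=\Gamma=\Theta=0$ and $\Psi=\lambda S^{-1}-L_S$. The first-order conditions give (11), and the value is $\ell(S)+\lambda r(S,S)\ge\Lambda(\lambda)$.

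**Type 3.** Normalize $K_Y=I$. Take $T=K_X$ and $(F,\Omega)=(MA,M)$. Then $\Omega-A_TTA_T^\top\succeq M-M^2\succeq0$, and

$$C_1=\Gamma=0,\qquad G_*=A^\top MA,\qquad C_2=A^\top(I-M)A.$$

For $\lambda<1$, let $S$ minimize $f(S)=\ell(S)+\lambda r(S,K_X)$. Then $\Psi=-2\nabla f(S)$. For $\lambda\ge1$, take $S=K_X$. Then $\Psi\succeq K_X^{-1}-A^\top A\succeq0$. In both cases (11) holds, and the value is $\ell(S)+\lambda r(S,K_X)\ge\Lambda(\lambda)$.

**Type 1.** We proceed in five steps.

*Step 1: a family of channels.* Given $T$, use the coordinates (8) at $T$. Put $\bar a=a_T$, $\delta=a-\bar a$ and $s=\sigma_T=1-\bar a^\top T\bar a\in(0,1)$. For real $\tau$, let $w=\delta-\tau a$ and $l=sa-\tau\delta$. For $\tau^2<s$, let

$$\theta=\frac{s-\tau}{s-\tau^2},\qquad W_\tau=\frac{ww^\top}{s-\tau^2},\qquad V_\tau=\frac{ll^\top}{s(s-\tau^2)}.$$

Expanding gives

$$V_\tau-W_\tau=aa^\top-\frac{\delta\delta^\top}s=G_T-L_T,\qquad\bar a+\theta w=\frac{(1-\tau)\,l}{s-\tau^2}. \tag{20}$$

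For $\tau\in[0,s]$, take $F=e_1(\bar a+\theta w)^\top$ and $\Omega=(1-\tau)e_1e_1^\top$. Using $a-\bar a-\theta w=\tau a+(1-\theta)w$, we find

$$C_1=\theta W_\tau,\qquad\Gamma=(1-\theta)W_\tau,\qquad G_*=\frac{s(1-\tau)}{s-\tau^2}V_\tau,\qquad\Theta=V_\tau-G_*. \tag{21}$$

This channel exists. The pair $(l^\top/s,\,1-\tau)$ is a convex combination of the channels $(a^\top,1)$ and $(\bar a^\top,1-s)$, so its level is at most $T^{-1}$. The matrix $G_*$ is that level multiplied by $[s(1-\tau)/(s-\tau^2)]^2\le1$.

*Step 2: the rate $r_0$.* For $T=S$ and $\tau=0$, we have $\Theta=0$, the value is $\ell(S)+\lambda r_0(S)$, and $\Psi$ equals

$$\Psi_0=\lambda(S^{-1}-aa^\top)-L_S=-2\nabla(\ell+\lambda r_0)(S).$$

If (3) is attained at $(S,r_0(S))$ with $\omega(S)>0$, the first-order conditions give a certificate.

Assume from now on that it is not. By Lemma 1, (3) is then attained at some $(S,r(S,T))$. Since $r_0\le r$, we have

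$$\omega(S)\le0. \tag{22}$$

Choose a minimizer with $T=S$ if one exists. One always exists for $\lambda\ge1$, because replacing $(S,T)$ by $(T,T)$ lowers the objective by

$$(\lambda-1)\big(\ell(T)-\ell(S)\big)+\frac\lambda2\log\frac{|T|\,|\Omega_S|}{|S|\,|\Omega_T|}\ge0.$$

If $T=S$ and $(K_X-S)a=0$, then

$$(a^\top z)(\delta^\top z)<0\ \Longrightarrow\ z^\top\Psi_0z\ge0. \tag{23}$$

Indeed, $r_0(S)=r(S,S)$, and $\omega(S-tzz^\top)>0$ for small $t>0$. So $\ell+\lambda r_0$ cannot decrease in that direction.

*Step 3: multipliers.* Define

$$M_2=\begin{cases}S^{-1}-G_S-\frac{1-\lambda}\lambda L_S,&\lambda<1,\\[2pt] \lambda S^{-1}-G_S,&\lambda\ge1,\end{cases}\qquad M_1=M_2+aa^\top-\frac{\delta\delta^\top}s.$$

Then

$$M_1,M_2\succeq0,\qquad M_1(K_X-T)=0,\qquad M_2(T-S)=0. \tag{24}$$

For $\lambda<1$, these are the first-order conditions in the variables $K_X-T\succeq0$ and $T-S\succeq0$. For $\lambda\ge1$, we have $M_2\succ0$, and $M_1=\lambda S^{-1}-L_S$ is minus twice the gradient of $\ell(S)+\lambda r(S,S)$.

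Write $\kappa=\max\{\lambda-1,0\}$. By (20) and (21),

$$\Psi/\lambda'=M_2-W_\tau-\kappa G_*=M_1-V_\tau-\kappa G_*. \tag{25}$$

Suppose that $\Psi\succeq0$ for some $\tau\in[0,s]$. By (24) and (25), $\Psi$ and $W_\tau$ annihilate $T-S$, while $\Psi$ and $V_\tau$ annihilate $K_X-T$. So (11) holds, $i_T(G_*)=0$, and the value is $\Lambda(\lambda)$. It remains to find such a $\tau$.

We will twice use the following bound. Let $N\succeq0$ and $v$ satisfy $aa^\top+N\preceq T^{-1}$ and $v^\top Nv\le s-\tau^2$, and let $z=T\bar a$. Then

$$\bar a^\top z\le\big((1-\tau)a-Nv\big)^\top z\ \Longrightarrow\ \tau\le s. \tag{26}$$

Indeed, $\bar a^\top z=1-s$. By Cauchy–Schwarz, the other side is at most $\sqrt{(1-\tau)^2+s-\tau^2}\,\sqrt{1-s}$. Hence $1-s\le1-2\tau+s$.

*Step 4: the case $\lambda<1$.* Since $M_1\succeq0$, there is a $v$ with $(M_2+aa^\top)v=\delta$ and $\delta^\top v\le s$. Set $\tau=a^\top v$. Then

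$$w=M_2v,\qquad v^\top M_2v\le s-\tau^2,\qquad ww^\top\preceq(s-\tau^2)M_2. \tag{27}$$

Applying $\Upsilon$ and (16) to $G_S+M_2\preceq S^{-1}$ gives $aa^\top+M_2\preceq G_T+M_2\preceq T^{-1}$. Since $\bar a=(1-\tau)a-M_2v$, (26) gives $\tau\le s$. If $\tau\ge0$, then (27) gives $\Psi\succeq0$ and we are done.

Suppose $\tau<0$. By (24) and (27), $w^\top(T-S)=0$. Also $l^\top(K_X-T)=0$: either $\tau^2<s$ and $V_\tau\preceq M_1$, or $\tau^2=s$ and $w=l=0$. Therefore

$$(T-S)\bar a=(1-\tau)(T-S)a,\qquad(K_X-T)\bar a=(1-s/\tau)(K_X-T)a,$$

and both factors exceed one.

The first identity gives $s^2b^\top(T-S)b\ge a^\top(T-S)a$, so $\sigma_S\ge s$ by (2). Since $a_S=(\sigma_S/s)\bar a$, it follows that $\omega(S)>0$ unless $(K_X-S)a=0$. By (22), the latter holds. Then $r(S,S)=r_0(S)\le r(S,T)$, so our choice of minimizer has $T=S$, and (23) applies.

Now $\Psi_0=\lambda(M_2-\delta\delta^\top/s)$. If $z^\top\Psi_0z<0$, then (27) gives $(\delta^\top z-\tau a^\top z)^2<(\delta^\top z)^2$. As $\tau<0$, this forces $(a^\top z)(\delta^\top z)<0$, contradicting (23). So $\Psi_0\succeq0$, and the parameter $0$ works.

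*Step 5: the case $\lambda\ge1$.* Here $T=S$ and $M_2=N+\kappa S^{-1}$, where $N=S^{-1}-G_S\succ0$. For $\tau\in[0,s]$, we have $M_2-\kappa G_*\succeq N\succ0$. It thus suffices to prove

$$w^\top(M_2-\kappa G_*)^{-1}w\le s-\tau^2. \tag{28}$$

Let $h(\tau)=l^\top M_2^{-1}w$. At $\tau=\sqrt s$ we have $l=-\sqrt s\,w$, so $h(\sqrt s)\le0$.

Suppose first that $h(0)\ge0$. Take a root $\tau\in[0,\sqrt s]$ of $h$, and let $v=M_2^{-1}w$, so that $l^\top v=0$. If $\tau=\sqrt s$, then $v=0$. Otherwise, by (20),

$$0\le v^\top M_1v=w^\top v-\frac{(w^\top v)^2}{s-\tau^2}.$$

In either case, $v^\top Nv\le w^\top v\le s-\tau^2$.

If $\tau>s$, then $\bar a^\top v\ge0$, because either $v=0$ or $\bar a^\top v=-\theta w^\top v$ with $\theta<0$. Since $\bar a=(1-\tau)a-Nv-\kappa S^{-1}v$, (26) then gives $\tau\le s$, a contradiction. So $\tau\in[0,s]$. Now $G_*v=0$, so the left side of (28) equals $w^\top v$, and (28) holds.

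Suppose finally that $h(0)<0$. By the Sherman–Morrison formula, $a^\top(M_2+t\,aa^\top)^{-1}\delta<0$ whenever $M_2+t\,aa^\top\succ0$. Every nonzero $z$ in the range of $K_X-S$ satisfies $M_1z=0$, that is,

$$z=(\delta^\top z/s)\,(M_2+aa^\top)^{-1}\delta.$$

Hence $(a^\top z)(\delta^\top z)<0$. If $S\ne K_X$, this gives $\omega(S)>0$, contradicting (22). So $S=K_X$.

Take $\tau=0$, for which $G_*=aa^\top$, and let $z=(M_2-\kappa aa^\top)^{-1}\delta$. Then $a^\top z<0<\delta^\top z$. By (23), $\delta^\top z-(\delta^\top z)^2/s\ge0$, which is (28).

This proves Lemma 4 and completes the proof of Theorem 1. ∎

## V. Discussion

By Remark 2, condition C says that $P_{XH}$ has interaction $B_0$. This implies $BA=B\Sigma B^\top$, so C holds only on a set of covariance pairs of measure zero. For $\min(m,q)=1$, Theorem 1 covers all positive definite pairs. For instance, Example 1 of [6] has $m=1$ and $q=2$, with one correlation tuned to satisfy C. Formula (4) applies to every value of that correlation for which $K\succ0$.

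For $B=bc^\top$, the formula needs no matrix square roots. We have $J(S)=I_{Q_S}(X;Y)+\mathbb E_{P_S}[X^\top BY]-\mathbb E_{Q_S}[X^\top BY]$, so (2) gives

$$J(S)=a^\top Sb-\chi+1+\tfrac12\log\chi,\qquad\chi=\tfrac12\Big(1+\sqrt{1+4\,(b^\top Sb)(c^\top\Omega_Sc)}\Big).$$

The next example shows that both layers are needed in (3).

**Example 1.** Let $m=q=2$, $K_X=A=\Sigma=I$ and $B=e_2e_1^\top$. The functions $\ell$ and $J$ extend continuously to singular $S$. If $\ell(S)=0$, then $\Sigma_S=I$ and $(I-B^\top)S=0$, so $S=0$.

As $\lambda\downarrow0$, the minimizing $S$ therefore tends to $0$, and $\omega(S)\to-1$. So $r_0$ is not available, and every limit point of $T$ maximizes $J$ over $0\preceq T\preceq I$. Here $J(0)=0$ and $J(I)<0$, whereas $J(vv^\top)>0$ for $v=(\frac12,\frac12)^\top$. For all small $\lambda$, every minimizer thus has $T\ne S$ and $T\ne K_X$. One part of the description is binned and another part is not.

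Theorem 1 does not cover generic pairs with $\min(m,q)\ge2$. The lower bound of Section IV-B and the upper bound given by any certificate remain valid for them, but we have not shown that the two bounds meet.
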